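# Proper Set-Limited Functions Yield Self-Concordant Barriers with Parameter of the Same Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex function $F$ is $\varkappa$-set-limited if $\langle \nabla F(x),y-x\rangle\le\varkappa$ on its domain, and it is proper if it is also self-concordant. Nesterov showed that such functions can replace $\varkappa$-self-concordant barriers in path following, although their own barrier parameter can be of order $\varkappa^2$. We prove that every proper $\varkappa$-set-limited function, on a convex domain without straight lines, generates a $C\varkappa$-self-concordant barrier for the same domain. Here $C$ is a large absolute constant. After a fixed rescaling, the barrier differs from $F$ by at most $\varkappa$. Thus the optimal parameters of the two theories agree up to a constant factor on every such set, in every dimension. The barrier is an infimal convolution of three copies of $F$ with weights that rotate as $F(x)$ grows. We also characterize the optimal barrier parameter, up to a constant factor, by the growth of self-concordant functions and, for bounded sets, by the residuals of central paths and by smoothings of the support function.

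**Keywords** Interior-point methods · Self-concordant barriers · Set-limited functions · Barrier parameter · Smoothing

**Mathematics Subject Classification** 90C25 · 90C51

## 1 Introduction

**Motivation** In the theory of Nesterov and Nemirovskii [12], the complexity of a convex set $Q$ is measured by one number. If a self-concordant function $F$ on $Q$ satisfies the barrier inequality

$$\langle\nabla F(x),h\rangle^2\le\nu\,\langle\nabla^2F(x)h,h\rangle, \tag{1}$$

then linear functions can be minimized over $Q$ in $O(\sqrt\nu)$ Newton steps per digit of accuracy. The best possible value $\nu_*(Q)$ has been studied for three decades. It never exceeds the dimension $n$ [1, 2, 7, 12]. Lower bounds or exact values are known for polytopes [12], for homogeneous cones [4], and for some other cones [5, 14].

In [11], Nesterov proposed to replace (1) by the global condition

$$\langle\nabla F(x),y-x\rangle\le\varkappa,\qquad x\in\operatorname{int}Q,\ y\in Q. \tag{2}$$

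He called such functions *set-limited*, and *proper* if they are self-concordant. Condition (2) follows from (1) with $\varkappa=\nu$. It is easier to check, and it survives bounded perturbations. Nevertheless, from a suitable starting point, his path-following method needs only $O(\sqrt\varkappa)$ steps per digit.

The class of admissible functions certainly becomes wider. It remained unclear whether some *sets* become easier. Let $\varkappa_*(Q)$ be the best parameter of a proper set-limited function on $Q$. The only general comparison we know of comes from Lemma 2.3 in [11] and the bounds above:

$$\varkappa_*(Q)\le\nu_*(Q)\le\min\{\varkappa_*(Q)^2,\,n\}.$$

For individual functions the square is necessary. So there could have been sets for which the new theory guarantees $\nu_*^{1/4}$ steps per digit, where the classical one guarantees $\nu_*^{1/2}$.

In this paper, we settle this question by proving that

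$$\nu_*(Q)\le C\,\varkappa_*(Q)$$

with an absolute constant $C$. The proof turns any proper set-limited function into a barrier. Hence the barrier inequality is dispensable in the *construction* of barriers: if constant factors are ignored, it suffices to check self-concordance and a bound on the growth of the function.

The classical way of enforcing (1) is to compose $F$ with a logarithm (Theorem 5.1.4 in [10]). This works on a sublevel set of $F$, and the resulting parameter grows with the range of $F$ on that set. The conic extensions in [3, 6, 12] work on the whole domain, but they start from a barrier. We show that no composition can solve our problem. For some $F$, every barrier with the same level sets has parameter of order at least $\varkappa^2$. The same is true of every barrier whose Hessians are within a constant factor of those of $F$.

Our construction represents $x$ as a convex combination of three points and minimizes a weighted sum of the values of $F$ at these points. With constant weights, this is a standard operation on barriers. We let the weights of the points and the weights of the values oscillate with $F(x)$, a quarter of a period apart. This creates curvature along the gradient, which is exactly what (1) requires. To our knowledge, this device is new.

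Our constant $C$ is large, and we do not optimize it. Note also that we compare parameters, and therefore the guarantees derived from them. We do not claim lower bounds on the number of steps that a particular method actually makes.

**Contents** In Sect. 2, we state the main theorem and show why the simplest constructions fail. Section 3 describes the new barrier and proves its properties. In Sect. 4, we derive several characterizations of $\nu_*(Q)$, obtain a duality theorem for set-limited functions, and estimate the cost of evaluating the barrier.

**Notation and Generalities** Let $\mathbb E$ be a real vector space of dimension $n\ge1$, with dual space $\mathbb E^*$. Throughout, $Q\subset\mathbb E$ is a closed convex set with nonempty interior that contains no straight line. The last assumption is harmless: a set-limited function is constant along the lines of its domain, so they can be factored out. All constants in $O(\cdot)$ are absolute.

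A function $F$ is *self-concordant on* $Q$ if it is convex and $C^3$ on $\operatorname{int}Q$, tends to $+\infty$ at the boundary, and satisfies

$$|D^3F(x)[h]^3|\le2\|h\|_{F,x}^3,\qquad \|h\|_{F,x}=\langle\nabla^2F(x)h,h\rangle^{1/2}. \tag{3}$$

It is a *$\nu$-self-concordant barrier* if (1) holds as well. We use the following facts from Sect. 4.1 of [8]. The Hessian of $F$ is positive definite. If $r=\|y-x\|_{F,x}<1$, then $y\in\operatorname{int}Q$ and

$$(1-r)\|h\|_{F,x}\le\|h\|_{F,y}\le\frac{\|h\|_{F,x}}{1-r}, \tag{4}$$

$$\|\nabla F(y)-\nabla F(x)-\nabla^2F(x)(y-x)\|^*_{F,x}\le\frac{r^2}{1-r}. \tag{5}$$

For all $x,y\in\operatorname{int}Q$, with no restriction on $r$, we have

$$\langle\nabla F(y)-\nabla F(x),y-x\rangle\ge\frac{r^2}{1+r}\ge r-1. \tag{6}$$

## 2 Set-Limited Functions and Barriers

**Definition 2.1** Let $F$ be self-concordant on $Q$. We denote by $\nu(F)$ and $\varkappa(F)$ the smallest constants in (1) and (2), and we put

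$$\operatorname{osc}(F)=\sup\Big\{F\Big(\frac{x+y}2\Big)-F(x):\ x\in\operatorname{int}Q,\ y\in Q\Big\}.$$

The infima of $\nu(F)$ and $\varkappa(F)$ over all such $F$ are $\nu_*(Q)$ and $\varkappa_*(Q)$.

By Theorem 4.2.4 in [8], and by Lemma 2.3 in [11] together with the remark that follows it,

$$1\le\varkappa(F)\le\nu(F)\le\varkappa(F)^2. \tag{7}$$

The next lemma shows that (2) is a condition on the growth of $F$. For barriers, its first inequality is classical [12].

**Lemma 2.1** *For $x\in\operatorname{int}Q$, $y\in Q$ and $w\in(0,1)$, we have*

$$F(wx+(1-w)y)\le F(x)+\varkappa(F)\ln\frac1w. \tag{8}$$

*Moreover,*

$$\tfrac12\varkappa(F)\le\operatorname{osc}(F)\le\varkappa(F)\ln2. \tag{9}$$

*Proof* Let $x_t=x+t(y-x)$. Then

$$\frac d{dt}F(x_t)=\frac{\langle\nabla F(x_t),y-x_t\rangle}{1-t}\le\frac{\varkappa(F)}{1-t}.$$

Integration over $[0,1-w]$ gives (8), and hence the upper bound in (9). The lower bound follows from $F(x_{1/2})-F(x)\ge\frac12\langle\nabla F(x),y-x\rangle$. □

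Our main result says that proper set-limited functions are exactly the self-concordant functions lying within a bounded distance of a multiple of a barrier, with no loss in the order of the parameter.

**Theorem 2.1** *There exist absolute constants $\alpha>0$ and $C\ge1$ with the following property. Let $F$ be self-concordant on $Q$.*

1. *If $\varkappa(F)\le\varkappa<\infty$, then $Q$ has a $C\varkappa$-self-concordant barrier $G$ such that*

$$F(x)-\varkappa\le\tfrac1\alpha G(x)\le F(x),\qquad x\in\operatorname{int}Q. \tag{10}$$

2. *Conversely, if $|F-\beta G|\le M$ for some $\nu$-self-concordant barrier $G$ for $Q$ and some $\beta>0$, then $\varkappa(F)\le2\beta\nu\ln2+4M$.*

The second statement is immediate from (7) and (9), since $\operatorname{osc}(F)\le\beta\operatorname{osc}(G)+2M$. The first one is proved in Sect. 3.

**Corollary 2.1** *We have $\varkappa_*(Q)\le\nu_*(Q)\le C\varkappa_*(Q)$.*

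In particular, every lower bound for the barrier parameter of a set applies to proper set-limited functions, up to the factor $C$.

Before giving the construction, let us see what it has to overcome. By (10), the values of $G$ stay close to those of $\alpha F$. In general, its level sets and Hessians cannot be those of $F$.

**Theorem 2.2** *For every $k\ge1$, there is a self-concordant function $F$ on $\mathbb R^2_+$ with $\varkappa(F)\le15k$ and with the following properties. Let $G$ be a $\nu$-self-concordant barrier for $\mathbb R^2_+$.*

1. *If $G=\phi(F)$ for some univariate function $\phi$, then $\nu\ge k^2/36$.*
2. *If $\beta\nabla^2F\preceq\nabla^2G\preceq K\beta\nabla^2F$ everywhere, with constants $\beta>0$ and $K\ge1$, then $\nu\ge k^2/(36K^2)$.*

*Proof* For $\xi>0$, put $S(\xi)=(\sin^2\ln\xi+k^{-2})^{1/2}$ and $\rho(\xi)=\frac12\xi S(\xi)$. Define $b(\cdot)$, up to an additive constant, by $b'(\xi)=-\int_\xi^\infty\rho^{-2}(\eta)\,d\eta$. Since

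$$|\rho'|\le\tfrac12\big(S+|\cos\ln\xi|\big)\le\tfrac12\sqrt{2(1+k^{-2})}\le1,$$

we have $|b'''|\le2(b'')^{3/2}$. Further,

$$-\xi b'(\xi)=4\int_0^\infty\frac{e^{-u}\,du}{\sin^2(u+\ln\xi)+k^{-2}},\qquad\int_0^\pi\frac{du}{\sin^2u+k^{-2}}=\frac{\pi k}{\sqrt{1+k^{-2}}}.$$

Splitting the first integral into periods, we get $k/3\le-\xi b'(\xi)\le14k$. Hence $F(x)=b(x_1)-\ln x_2$ is self-concordant on $\mathbb R^2_+$, and $\varkappa(F)\le14k+1$. At $\xi_0=e^{\pi/2}$ we have $\xi_0^2b''(\xi_0)\le4$. Therefore

$$b'(\xi_0)^2\ge\tfrac{k^2}{36}\,b''(\xi_0). \tag{11}$$

The barrier $G$ is set-limited, so $\partial_iG\le0$ for $i=1,2$. Thus $-\partial_iG(x)$ is at least the integral of $\partial_i^2G$ along the ray from $x$ in the $i$th coordinate direction. Also $\partial_2^2G\ge x_2^{-2}$, because the open unit ball of the local norm lies in the domain.

In the first case, the restriction to $x_1=\xi_0$ shows that $\phi\in C^3(\mathbb R)$, and the last two observations give $\phi'\ge1$. On the same line $F$ takes all real values. Inequality (1) in the first coordinate direction, together with (11), gives

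$$\phi''\ge\frac{(\phi')^2}\nu-\frac{36}{k^2}\phi'\ge\Big(\frac1\nu-\frac{36}{k^2}\Big)(\phi')^2\quad\text{on }\mathbb R.$$

If $\nu<k^2/36$, then the derivative of the positive function $1/\phi'$ is bounded above on $\mathbb R$ by a negative constant. This is impossible.

In the second case, $K\beta\ge1$ and $-\partial_1G\ge\beta|b'(x_1)|$. Hence, at $x_1=\xi_0$,

$$\nu\ge\frac{(\partial_1G)^2}{\partial_1^2G}\ge\frac\beta K\cdot\frac{k^2}{36}\ge\frac{k^2}{36K^2}.\qquad\square$$

## 3 Barrier with Rotating Weights

Let $F$ be self-concordant on $Q$ with $\varkappa(F)\le\varkappa<\infty$. Then $\varkappa\ge1$ by (7). We work with the normalized function $f=F/\varkappa$ and its local norm $|h|_x=\|h\|_{F,x}/\sqrt\varkappa$. They satisfy

$$\langle\nabla f(x),y-x\rangle\le1,\qquad|D^3f(x)[h]^3|\le2\sqrt\varkappa\,|h|_x^3. \tag{12}$$

Fix $\epsilon=\frac1{20}$ and $\omega=\frac1{300}$. For $a\in\mathbb R$ and $i=1,2,3$, define

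$$\varphi_i=\omega a+\frac{2\pi i}3,\qquad w_i(a)=\frac13+\frac16\cos\varphi_i,\qquad\mu_i(a)=1+\frac12\sin\varphi_i.$$

Thus $\frac16\le w_i\le\frac12$ and $\frac12\le\mu_i\le\frac32$. In this section, all sums run over the indices $1,2,3$. The sums of $\cos\varphi_i$, $\sin\varphi_i$ and $\sin\varphi_i\cos\varphi_i$ vanish, and $\sum\sin^2\varphi_i=\frac32$. Therefore

$$\sum w_i=1,\qquad\sum w_i\mu_i=1,\qquad\sum w_i'\mu_i=-\frac\omega8. \tag{13}$$

The last identity is the reason for this choice. The weights are periodic, but this sum keeps a constant sign.

> **Barrier with Rotating Weights**
>
> **Input.** A point $x\in\operatorname{int}Q$.
>
> **Weights.** Set $a=f(x)$, $w_i=w_i(a)$, $\mu_i=\mu_i(a)$, and $\psi_i(u)=\mu_iu+\frac\epsilon2u^2$.
>
> **Auxiliary problem.** Compute
>
> $$R(x)=\min_{y_1,y_2,y_3\in\operatorname{int}Q}\Big\{\sum w_i\,\psi_i\big(f(y_i)-a\big):\ \sum w_iy_i=x\Big\}. \tag{14}$$
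>
> **Output.** $g(x)=2f(x)+R(x)$.

The required barrier will be a constant multiple of $\varkappa g$. For a triple $y=(y_1,y_2,y_3)$, denote

$$u_i=f(y_i)-f(x),\qquad m_i=\psi_i'(u_i)=\mu_i+\epsilon u_i.$$

**Lemma 3.1** *Problem (14) is convex and has a unique solution $y=y(x)$. There is a unique $s=s(x)\in\mathbb E^*$ such that*

$$m_i\nabla f(y_i)=s,\qquad i=1,2,3. \tag{15}$$

*The maps $y(\cdot)$ and $s(\cdot)$ are $C^2$, and $-2\le R(x)\le0$. At the solution, we have*

$$|u_i|\le2,\qquad\tfrac25\le m_i\le\tfrac85,\qquad|\langle s,y_i-x\rangle|\le\tfrac85,\qquad|y_i-x|_{y_i}\le4\sqrt\varkappa. \tag{16}$$

*Proof* For any feasible triple, $x=w_iy_i+(1-w_i)y'$ with some $y'\in Q$. Hence (8) gives $u_i\ge-\ln6>-2$. On $[-2,\infty)$, the function $\psi_i$ is convex and $\psi_i'\ge\frac25$. So the objective has a positive definite Hessian at all feasible triples, and it tends to $+\infty$ at the relative boundary of the feasible set.

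This set is bounded. Indeed, $Q$ contains no lines, so recession directions $d_i$ of $Q$ with $\sum w_id_i=0$ must vanish. Thus there is a unique solution, and (15) is the optimality condition.

The system formed by (15) and the constraint is $C^2$ in $(x,y,s)$. Its Jacobian in $(y,s)$ is nonsingular, since the Hessian is positive definite and the constraint map is onto. The implicit function theorem gives the smoothness of $y(\cdot)$ and $s(\cdot)$. The triple $(x,x,x)$ shows that $R(x)\le0$. By (13), $R(x)\ge\sum w_i\mu_iu_i\ge-2$.

Let us prove (16). By (15) and (12), for all $i$ and $j$,

$$\langle s,y_i-y_j\rangle=m_j\langle\nabla f(y_j),y_i-y_j\rangle\le m_j. \tag{17}$$

Using the convexity of $f$ and averaging (17) over $j$, we get

$$m_iu_i\le\langle s,y_i-x\rangle\le\sum_jw_jm_j=1+\epsilon\sum_jw_ju_j.$$

If $U=\max_iu_i$ is positive, this implies $(\frac12+\epsilon U)U\le1+\epsilon U$. Hence $U\le2$, and the first two bounds in (16) follow.

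Now (17) gives $|\langle s,y_i-y_j\rangle|\le\frac85$, and averaging over $j$ gives the third bound. Finally,

$$\langle\nabla f(y_j)-\nabla f(y_i),y_j-y_i\rangle=\Big(\frac1{m_j}-\frac1{m_i}\Big)\langle s,y_j-y_i\rangle\le\Big(\frac52-\frac58\Big)\frac85=3.$$

By (6), $\|y_j-y_i\|_{F,y_i}\le1+3\varkappa\le4\varkappa$. It remains to average over $j$ and divide by $\sqrt\varkappa$. □

To differentiate $g$, consider the Lagrangian

$$\mathcal L(x,y,s)=2f(x)+\sum w_i\psi_i(u_i)-\Big\langle s,\sum w_iy_i-x\Big\rangle,$$

where $w_i$ and $\mu_i$ are evaluated at $f(x)$. Denote $z(x)=(x,y(x),s(x))$, so that $g(x)=\mathcal L(z(x))$. The following property of marginal functions is standard.

**Lemma 3.2** *The function $g$ is $C^3$. If $\dot z=Dz(x)[h]$, then*

$$D^kg(x)[h]^k=D^k\mathcal L(z(x))[\dot z]^k,\qquad k=1,2,3.$$

*Proof* The partial derivatives of $\mathcal L$ in $(y,s)$ vanish at $z(x)$. Hence $\nabla g(x)=\nabla_x\mathcal L(z(x))$, which is a $C^2$ map.

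Let $\zeta(t)=z(x+th)$, and let $v$ be any vector with zero $x$-component. Then $D\mathcal L(\zeta)[v]=0$ for all small $t$, and so $D^2\mathcal L(\zeta)[\zeta',v]=0$. Since $\zeta''$ has zero $x$-component, the first three derivatives of $\mathcal L(\zeta(t))$ are $D\mathcal L[\zeta']$, $D^2\mathcal L[\zeta']^2$ and $D^3\mathcal L[\zeta']^3$. □

Fix $x$ and $h$, and write $\dot z=(h,\dot y,\dot s)$. From now on, dots denote derivatives at $t=0$ *along the straight line* $z(x)+t\dot z$. First derivatives along this line coincide with those along the curve $z(x+th)$. We abbreviate $\psi_i(u_i)$ to $\psi_i$. Put

$$q_0=|h|_x^2,\qquad q_i=|\dot y_i|_{y_i}^2,\qquad H=q_0+\sum q_i+\sum\dot u_i^2+\dot a^2.$$

In this notation,

$$\dot a=\langle\nabla f(x),h\rangle,\qquad\ddot a=q_0,\qquad\ddot u_i=q_i-q_0,\qquad\langle s,\dot y_i\rangle=m_i(\dot u_i+\dot a). \tag{18}$$

The residual of the constraint, $\Delta=\sum w_iy_i-x$, vanishes along the curve. Hence $\Delta=\dot\Delta=0$ at $t=0$. Since $\sum w_i\equiv1$, we also have

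$$\ddot\Delta=\sum\big[\ddot w_i(y_i-x)+2\dot w_i\dot y_i\big],\qquad\dddot\Delta=\sum\big[\dddot w_i(y_i-x)+3\ddot w_i\dot y_i\big]. \tag{19}$$

The next lemma is the key step. Its main point is that $H$ contains $\dot a^2$.

**Lemma 3.3** *We have $D^2g(x)[h]^2\ge H/3000$.*

*Proof* Note that

$$\dot\psi_i=\dot\mu_iu_i+m_i\dot u_i,\qquad\ddot\psi_i=\ddot\mu_iu_i+2\dot\mu_i\dot u_i+\epsilon\dot u_i^2+m_i(q_i-q_0),$$

and

$$\ddot{\mathcal L}=2q_0+\sum\big[\ddot w_i\psi_i+2\dot w_i\dot\psi_i+w_i\ddot\psi_i\big]-\langle s,\ddot\Delta\rangle.$$

Substitute (18) and (19). The terms $2\dot w_im_i\dot u_i$ cancel, and we obtain $\ddot{\mathcal L}=T_1+T_2+T_3+T_4$, where

$$\begin{aligned}
T_1&=\Big(2-\sum w_im_i\Big)q_0+\sum w_im_iq_i,\\
T_2&=\sum w_i\big(\epsilon\dot u_i^2+2\dot\mu_i\dot u_i\big),\\
T_3&=-2\dot a\sum\dot w_im_i,\\
T_4&=\sum\Big[\ddot w_i\big(\psi_i-\langle s,y_i-x\rangle\big)+\big(2\dot w_i\dot\mu_i+w_i\ddot\mu_i\big)u_i\Big].
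\end{aligned}$$

Let $B=\omega^2\dot a^2+\omega q_0$. By the chain rule,

$$|\dot w_i|\le\tfrac\omega6|\dot a|,\qquad|\dot\mu_i|\le\tfrac\omega2|\dot a|,\qquad|\ddot w_i|\le\tfrac16B,\qquad|\ddot\mu_i|\le\tfrac12B.$$

By (13) and (16), $\sum w_im_i\le1+2\epsilon$ and $w_im_i\ge\frac1{15}$. Hence

$$T_1\ge\tfrac9{10}q_0+\tfrac1{15}\sum q_i.$$

Since $2|\dot\mu_i\dot u_i|\le\frac\epsilon2\dot u_i^2+\frac2\epsilon\dot\mu_i^2$, we have

$$T_2\ge\tfrac1{240}\sum\dot u_i^2-10\omega^2\dot a^2.$$

The rotation of the weights enters through $T_3$. By the last identity in (13),

$$T_3=\Big(\frac\omega4-2\epsilon\sum w_i'u_i\Big)\dot a^2\ge\Big(\frac\omega4-\frac\omega{10}\Big)\dot a^2=\frac{3\omega}{20}\dot a^2.$$

Finally, (16) gives $|\psi_i-\langle s,y_i-x\rangle|\le3.1+1.6<5$. Therefore

$$|T_4|\le\tfrac52B+\omega^2\dot a^2+B\le\tfrac92B.$$

Adding these bounds, we get

$$\ddot{\mathcal L}\ge\Big(\frac9{10}-\frac{9\omega}2\Big)q_0+\frac1{15}\sum q_i+\frac1{240}\sum\dot u_i^2+\omega\Big(\frac3{20}-\frac{29\omega}2\Big)\dot a^2.$$

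For $\omega=\frac1{300}$, all coefficients are at least $\frac1{3000}$. □

Thus the useful term is of first order in the frequency $\omega$, while the competing multiples of $\dot a^2$ are of order $\epsilon\omega$ or $\omega^2$. It remains to check that the rotation does not spoil self-concordance.

**Lemma 3.4** *We have $|Dg(x)[h]|=O(H^{1/2})$ and $|D^3g(x)[h]^3|=O(\sqrt\varkappa\,H^{3/2})$.*

*Proof* Call a scalar function of $t$ *tame* if its value and its first three derivatives at zero are, respectively,

$$O(1),\qquad O(H^{1/2}),\qquad O(H),\qquad O(\sqrt\varkappa\,H^{3/2}).$$

By (12), (16) and (18), the functions $u_i$ and $a-a(0)$ are tame. Since $\varkappa\ge1$, the chain rule shows that $w_i$ and $\mu_i$ are tame, and that sums and products of tame functions are tame. So the part $2a+\sum w_i\psi_i$ of the Lagrangian satisfies both required bounds.

The remaining part is $-P$, where $P=\langle s+t\dot s,\Delta(t)\rangle$. We have

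$$\dot P=0,\qquad\dddot P=\langle s,\dddot\Delta\rangle+3\langle\dot s,\ddot\Delta\rangle.$$

By (16), (18) and (19),

$$\langle s,\dddot\Delta\rangle=\sum\big[\dddot w_i\langle s,y_i-x\rangle+3\ddot w_im_i(\dot u_i+\dot a)\big]=O(\sqrt\varkappa\,H^{3/2}).$$

For the second term, differentiate (15) along the curve $z(x+th)$. For each $i$, we get

$$\dot s=m_i\nabla^2f(y_i)\dot y_i+\dot m_i\nabla f(y_i),\qquad\dot m_i=\dot\mu_i+\epsilon\dot u_i=O(H^{1/2}).$$

We pair the $i$th representation only with vectors carrying the same index. In this way, we never have to compare the Hessians at different points. By (16),

$$\begin{aligned}
\langle\dot s,\dot y_i\rangle&=m_iq_i+\dot m_i(\dot u_i+\dot a)=O(H),\\
|\langle\dot s,y_i-x\rangle|&\le m_i\sqrt{q_i}\,|y_i-x|_{y_i}+\frac{|\dot m_i|}{m_i}|\langle s,y_i-x\rangle|=O(\sqrt{\varkappa H}).
\end{aligned}$$

Hence (19) gives $\langle\dot s,\ddot\Delta\rangle=O(\sqrt\varkappa\,H^{3/2})$. □

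*Proof of Theorem 2.1(1)* By Lemmas 3.3 and 3.4, the function $g$ is convex, and there are absolute constants $C_1,C_2\ge1$ such that

$$|D^3g[h]^3|\le2C_1\sqrt\varkappa\,\big(D^2g[h]^2\big)^{3/2},\qquad(Dg[h])^2\le C_2\,D^2g[h]^2.$$

Put $G=C_1^2\varkappa\,g$. Then $G$ satisfies (3), and it satisfies (1) with $\nu=C_1^2C_2\varkappa$. The bound $-2\le R\le0$ gives (10) with $\alpha=2C_1^2$. In particular, $G$ tends to $+\infty$ at the boundary of $Q$. □

## 4 Applications

### 4.1 Growth of Functions and Residuals of Central Paths

If $Q$ is bounded and $F$ is self-concordant on $Q$, then each $c\in\mathbb E^*$ defines the central path

$$x_c(t)=\arg\min_x\{t\langle c,x\rangle+F(x)\},\qquad t>0.$$

Barriers have two basic properties: logarithmic growth, and a residual of order $1/t$ along these paths. Each of them now has a converse.

**Theorem 4.1** *Let $F$ be self-concordant on $Q$. Assume that one of the following conditions holds.*

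1. *$F\big(\frac{x+y}2\big)\le F(x)+M$ for all $x\in\operatorname{int}Q$ and $y\in Q$.*
2. *The set $Q$ is bounded, and $\langle c,x_c(t)\rangle-\min_{y\in Q}\langle c,y\rangle\le M/t$ for all $c\in\mathbb E^*$ and $t>0$.*

*Then $Q$ has a $2CM$-self-concordant barrier. Conversely, an $M$-self-concordant barrier satisfies the first condition and, if $Q$ is bounded, also the second one.*

*Proof* The first condition says that $\operatorname{osc}(F)\le M$, so we can use (9). For the second one, note that

$$t\langle c,x_c(t)-y\rangle=\langle\nabla F(x_c(t)),y-x_c(t)\rangle.$$

Every $x\in\operatorname{int}Q$ equals $x_c(1)$ for $c=-\nabla F(x)$. Hence this condition is equivalent to $\varkappa(F)\le M$. Both directions now follow from Theorem 2.1 and (7). □

There is another way to read the second condition. Let $\lambda_c(t)=\|\nabla F(x_c(t))\|^*_{F,x_c(t)}$. Differentiating the equation of the path, we get $\frac d{dt}\langle c,x_c(t)\rangle=-\lambda_c^2(t)/t^2$. Therefore, for bounded $Q$,

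$$\varkappa(F)=\sup_{c,\,t}\ t\int_t^\infty\lambda_c^2(\tau)\frac{d\tau}{\tau^2},\qquad\nu(F)=\sup_{c,\,t}\ \lambda_c^2(t).$$

Related integrals are used in [13] to bound the length of central paths. Theorem 2.1 says that if the barrier inequality holds *on average* along all central paths, then a change of the function makes it hold *everywhere*, at the cost of a constant factor.

### 4.2 Smoothing and Duality

Let $Q$ be bounded, and let $p(s)=\max_{x\in Q}\langle s,x\rangle$ be its support function. For example, $p$ can be any norm. Conjugates of convex functions on $Q$ are the smooth approximations of $p$ used in [9]. We consider the self-concordant ones.

**Definition 4.1** A *self-concordant smoothing* of $p$ with *defect* $\sigma$ is a function $\phi\in C^3(\mathbb E^*)$ with positive definite Hessian that satisfies (3) and

$$\nabla\phi(s)\in Q,\qquad p(s)-\langle s,\nabla\phi(s)\rangle\le\sigma,\qquad s\in\mathbb E^*. \tag{20}$$

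The infimum of the defects is denoted by $\sigma_*(p)$.

Condition (20) means that $\nabla\phi(s)$ is a $\sigma$-subgradient of $p$ at $s$. For a cone $K$, let $\vartheta_*(K)$ be the infimum of the parameters of its logarithmically homogeneous self-concordant barriers. We need three results from [12].

- The conjugate of a nondegenerate self-concordant function is nondegenerate and self-concordant. Its domain is the image of the gradient map (Theorem 2.4.1).
- If $G$ is a $\nu$-self-concordant barrier for $Q$, then $400\,(G(x/t)-2\nu\ln t)$ is a logarithmically homogeneous $800\nu$-self-concordant barrier for the conic hull $K_Q=\{(t,x):t\ge0,\ x\in tQ\}$ (Proposition 5.1.4).
- For a closed pointed convex cone $K$ with nonempty interior, conjugation maps logarithmically homogeneous self-concordant barriers for $K$ to such barriers for $-K^*$, and it preserves the parameter (Theorem 2.4.4).

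**Theorem 4.2** *Let $Q$ be bounded. Then $\sigma_*(p)=\varkappa_*(Q)$, and*

$$\sigma_*(p)\le\vartheta_*(\operatorname{epi}p)=\vartheta_*(K_Q)\le800\,C\,\sigma_*(p).$$

*If $0\in\operatorname{int}Q$, then the polar set satisfies $\varkappa_*(Q^\circ)\le800\,C\,\varkappa_*(Q)$.*

*Proof* Let $F$ be a proper $\varkappa$-set-limited function on $Q$. Its conjugate is finite everywhere. For $s=\nabla F(x)$, condition (2) is exactly (20) with $\sigma=\varkappa$.

Conversely, let $\phi$ satisfy (20). The domain of $F=\phi^*$ is an open convex subset of $Q$, and its support function lies between $p-\sigma$ and $p$. By homogeneity, this support function equals $p$. So the domain is $\operatorname{int}Q$, and (20) gives $\varkappa(F)\le\sigma$. Thus $\sigma_*(p)=\varkappa_*(Q)$.

The cone $-K_Q^*=\{(\tau,s):\tau+p(s)\le0\}$ is a reflection of $\operatorname{epi}p$. Hence these cones have the same optimal parameter as $K_Q$. Since $Q$ is a section of $K_Q$, Corollary 2.1 gives

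$$\varkappa_*(Q)\le\nu_*(Q)\le\vartheta_*(K_Q)\le800\,\nu_*(Q)\le800\,C\,\varkappa_*(Q).$$

Finally, $Q^\circ=\{s:p(s)\le1\}$ is a section of $\operatorname{epi}p$. □

Thus a single self-concordant smoothing of a norm, with defect $\sigma$, gives a logarithmically homogeneous barrier for its epigraph with parameter $O(\sigma)$. Up to a constant factor, no such barrier is better than the best smoothing. In the same way, a proper set-limited function on a bounded set gives a conjugate pair of conic barriers with parameter $O(\varkappa)$, which is the input required by primal-dual methods.

### 4.3 Cost of the Auxiliary Problem

The value of $G$ and its first two derivatives are explicit expressions in the solution of (14). Indeed, $\nabla g=\nabla_x\mathcal L$, and $\nabla^2g$ is the Schur complement of the $(y,s)$-block in $\nabla^2\mathcal L$. Let us estimate the cost of finding this solution.

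For $u<-2$, we redefine $\psi_i$ as the $C^3$ extension with $\psi_i''(u)=\epsilon/\cosh(u+2)$. This does not affect (14). Now, on the whole real line,

$$\psi_i'\ge\tfrac25-\tfrac\pi2\epsilon\ge\tfrac14,\qquad|\psi_i'''|\le\psi_i''\le\epsilon.$$

Put

$$\Phi_x(y)=54\varkappa\sum_{i=1}^3w_i\,\psi_i\big(f(y_i)-f(x)\big),\qquad y\in(\operatorname{int}Q)^3.$$

A *Newton step* minimizes the quadratic model of $\Phi_x$ at the current triple subject to $\sum w_iy_i=x$. The current triple need not satisfy this constraint. The step requires $F$ and its first two derivatives at three points, and the solution of a linear system of size $O(n)$. We measure the error of a triple $y$ by

$$e_x(y)=\|y-y(x)\|_{\Phi_x,\,y(x)}.$$

**Theorem 4.3** *The function $\Phi_x$ is self-concordant on $Q^3$. For $\delta\in(0,\frac1{10}]$, the following statements hold.*

1. *Starting from $(x,x,x)$, the damped Newton method reaches $e_x\le\delta$ in $O(\varkappa+\ln\ln\frac1\delta)$ steps.*
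2. *There is an absolute constant $\rho>0$ with the following property. If $\|x'-x\|_{G,x}\le\rho$ and $e_x(\tilde y)\le\rho$, then the Newton method for $\Phi_{x'}$, started from $\tilde y$, reaches $e_{x'}\le\delta$ in $O(\ln\ln\frac1\delta)$ steps.*

*Proof* Consider one term $\chi=\psi_i(f-a)$ and a direction $v$. Let $d=Df[v]$ and $q=D^2f[v]^2$. By (7), $d^2\le\varkappa q$. Since $D^2\chi[v]^2=\psi_i'q+\psi_i''d^2$, inequality (12) gives

$$|D^3\chi[v]^3|\le\sqrt{\varkappa q}\,\big(2\psi_i'q+3\psi_i''q+\psi_i''d^2\big)\le3\sqrt{\varkappa q}\;D^2\chi[v]^2\le6\sqrt\varkappa\,\big(D^2\chi[v]^2\big)^{3/2}.$$

As $54\varkappa w_i\ge9\varkappa$, the function $\Phi_x$ is self-concordant. It vanishes at $(x,x,x)$, and its constrained minimum is at least $-108\varkappa$. So the first statement is the standard bound for the damped Newton method (Sect. 4.1.5 in [8]).

For the second statement, let $\rho\le\frac12$, $h=x'-x$ and $x_t=x+th$ for $t\in[0,1]$. By (4) and Lemma 3.3, we have $\varkappa H=O(\rho^2)$ at every $x_t$. In particular, $|f(x_t)-f(x')|\le1$ for small $\rho$. Hence $|f(y_i(x_t))-f(x')|\le3$ by (16).

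On $[-3,3]$, both $\psi_i'$ and $\psi_i''$ lie between positive absolute constants. Therefore, at $y=y(x_t)$, the squared norm $\|v\|^2_{\Phi_{x'},y}$ is within an absolute factor of

$$\varkappa\sum_{i=1}^3\big(|v_i|_{y_i}^2+\langle\nabla f(y_i),v_i\rangle^2\big).$$

The same is true of $\|v\|^2_{\Phi_x,y}$ at $y=y(x)$. For $v=\dot y$, this expression is $O(\varkappa H)$. So the curve $y(x_t)$ has length $O(\rho)$ in the Hessian metric of $\Phi_{x'}$. By (4), so does the segment from $y(x)$ to $\tilde y$.

Along any curve starting at $y(x')$, inequality (4) shows that $(1-e_{x'})\frac d{dt}e_{x'}$ does not exceed the speed of the curve, as long as $e_{x'}<1$. Thus $e_{x'}(\tilde y)=O(\rho)$, which is at most $\frac1{10}$ for small $\rho$.

It remains to check quadratic convergence. Write $\Phi=\Phi_{x'}$ and $y^*=y(x')$. Let $y$ have error $e\le\frac1{10}$, and let $y^+$ be the result of a Newton step from $y$. The vector $v=y^+-y^*$ is parallel to the constraint subspace. The optimality conditions for $y^+$ and $y^*$ give

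$$\|v\|_{\Phi,y}^2=\big\langle\nabla\Phi(y^*)-\nabla\Phi(y)-\nabla^2\Phi(y)(y^*-y),\,v\big\rangle.$$

By (4) and (5), we conclude that

$$e_{x'}(y^+)\le\frac{e^2}{(1-e)^2(1-2e)}\le2e^2.\qquad\square$$

Thus, along a sequence of sufficiently short steps, the auxiliary problem can be solved to accuracy $\delta$ with $O(\ln\ln\frac1\delta)$ calls to the oracle of $F$ per step. This number depends neither on the dimension nor on $\varkappa$.
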